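# THE OPTIMAL RATE OF $L_1$-PREDICTION IN THE LIPSCHITZ AUTOREGRESSIVE MODEL WITHOUT STATIONARITY

Claude

*Autonomous unpublished manuscript*

Running head: Prediction without stationarity

**Abstract** For the $d$-dimensional model $X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1}$, Cadre and Larramendy-Valverde estimated the best $L_1$-predictor consistently, with bounded first moments in place of stationarity and mixing. We find the best rate that such a result can have. We assume that $F$ and $\sigma$ are Lipschitz with a large enough constant, that $\sigma$ is bounded above and below, and that the noise has finite Fisher information and regular tails. For Gaussian noise and $d\ge3$ the rate is $n^{-1/(2d)}(\log n)^{-1/4}$, against $n^{-1/(d+2)}$ for a stationary start. It cannot be improved even if the model is held fixed as $n$ grows. More generally, we determine up to constants the minimax truncated error when the moments of order $p\in[1,3]$ are bounded over the observation period. It depends on the $(1-1/n)$-quantile of the noise. For light tails, dropping stationarity preserves the rate if and only if $p\ge 2d/(d+2)$.

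AMS subject classification: 62M20, 62G08, 62C20.

Key-words and phrases: nonlinear autoregression, $L_1$-median, minimax lower bound, initial distribution, prediction.

## Introduction

Let $(X_n)_{n\ge0}$ be the $\mathbb R^d$-valued Markov chain
$$X_{n+1}=F(X_n)+\sigma(X_n)\varepsilon_{n+1},\quad n\ge0,$$
driven by independent copies of a random vector $\varepsilon$, independent of $X_0$. If $\alpha_0$ is the $L_1$-median of $\varepsilon$, the best $L_1$-predictor of $X_{n+1}$ is $f(X_n)$, where $f=F+\sigma\alpha_0$.

Cadre and Larramendy-Valverde ([2], Corollary 1.1) construct a kernel median $m_n$ such that $m_n(X_n)-f(X_n)\to0$ in probability. They stress that the chain need not be stationary or mixing: they ask for stability and bounded first moments. The only rate they give, in their Remark 1.4, brings back stationarity and geometric mixing. Our purpose is to determine how fast any predictor can converge without these two assumptions.

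For Lipschitz regression with independent data the optimal rate is $n^{-1/(d+2)}$ (Stone [9]; see Kohler et al. [4] for unbounded designs). Ziemann et al. [10] obtain nonparametric rates for contracting or mixing dynamics, with the error measured at a uniformly drawn date of an independent trajectory. Han et al. [3] solve the minimax prediction problem without mixing for stationary finite chains. The work closest to ours is that of Norris et al. ([8], Propositions 1.1 and 1.7, Claim 5.1). They show that a chain with $N$ states visits a new state at date $n$ with probability at most $N/n$ if it is stationary, whereas the order $N^2/n$ is possible otherwise. Their example is a periodic chain, based on a construction of Kozma and Zeitouni.

On a fixed finite state space, this effect changes a constant. We show that in the Lipschitz model, with light-tailed noise and $d\ge3$, it changes the exponent of $n$. There is then a single stable model in which the effect of the initial law never wears off. We also show that heavier tails reduce the effect and can remove it.

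The idea is as follows. A small part of the initial law is placed at distance $R$ from the origin, on a cycle of boxes that works as a clock. Let $r_n$ be the typical size of the largest of $n$ noise terms. The clock keeps time until date $n$ if its boxes have size $r_n$, so its period can be $(R/r_n)^d$. Once per period the chain is spread over a cube of volume $R^d$, and we arrange for this to happen at the date of prediction. The cube stays largely unexplored as long as $n\lesssim R^{2d}/r_n^d$, and a bound on the $p$-th moments allows a mass $R^{-p}$ on the clock. This suggests the error $(nr_n^d)^{-p/(2d)}$. A martingale argument shows that no model does worse than this, apart from the classical term.

We borrow from [8] the use of periodicity and of averaging over an intermediate date. We also use the aggregation over final segments of the sample from [3], Lepski's rule [6], Assouad's method [1], and a variation inequality in the manner of Lasota and Yorke [5].

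Section 1 contains the hypotheses and the results, Section 2 some examples, and Section 3 the proofs.

## 1. Notations, hypotheses and main results

### 1.1 Notations and hypotheses

The $L_1$-medians are taken for a fixed, arbitrary norm $\|\cdot\|$. Lipschitz constants, moments and errors refer to the maximum norm $|\cdot|$, a choice that affects only constants.

**The noise.** As in [2], $\varepsilon$ has a positive Lipschitz density $g$, a finite third moment and a unique $L_1$-median $\alpha_0$. Put
$$G(t)=t^d\inf_{|y|\le t}g(y),\qquad r_n=\min\{r\ge1: P(|\varepsilon|>r)\le1/n\},\qquad q_0=\max(3,d/2).$$
We assume throughout that, for some $\kappa\ge1$:

**(H1)** $\int\big(\sqrt{g(y+u)}-\sqrt{g(y)}\big)^2dy\le\kappa|u|^2$ for all $u\in\mathbb R^d$;

**(H2)** $P(|\varepsilon|>\lambda t)\le\kappa\lambda^{-q_0}G(t)$ for all $t\ge1$ and $\lambda\ge\kappa$.

We call the noise *light-tailed* if, in addition:

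**(H3)** $P(|\varepsilon|>\kappa t)\le\kappa t^{-2}G(t)$ for all $t\ge1$.

Since $G(t)\le P(|\varepsilon|>t/2)$, (H2) with $t=2r_n$ gives
$$P(|\varepsilon|>\lambda r_n)\le C\lambda^{-q_0}/n,\quad\lambda\ge1.\tag{1.1}$$
For the same reason, iterating (H3) shows that a light-tailed noise has all moments, so that $r_n=n^{o(1)}$.

**The models.** Fix $L\ge1$ and $p\in[1,3]$. The case of [2] is $p=1$. A *model* consists of $L$-Lipschitz functions $F,\sigma$ with $1/L\le\sigma\le L$, and of an initial law, such that $\sup_tE|X_t|^p<\infty$.

**Remark 1.1** Every model is stable in the sense of [2], that is, its empirical measures converge weakly with probability 1. Indeed, the chain is Feller with tight marginals, so it has an invariant law $\mu$ with finite $p$-th moment. All invariant laws are equivalent to Lebesgue measure, so $\mu$ is unique and ergodic. The law of $X_1$ is absolutely continuous with respect to $\mu$, and Birkhoff's theorem applies. Hence all our models satisfy the hypotheses of [2].

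A *predictor* at date $n\ge2$ is a measurable function $\hat X$ of $X_0,\dots,X_n$. Its error is
$$e_n(\hat X)=E\min\big(1,|\hat X-f(X_n)|\big),$$
which metrizes the convergence in probability proved in [2]. Let $\mathcal R_n(M)$ be the minimax value of $e_n$ over the models such that
$$E|X_t|^p\le M^p,\quad 0\le t\le n.\tag{1.2}$$
Let $\mathcal R_n^{st}(M)$ be the minimax value over the stationary models among them.

The letters $c,C$ denote positive constants depending only on $d$, $\|\cdot\|$, $g$, $\kappa$, $p$ and $L$. The sign $\asymp$ means equality up to such constants.

### 1.2 The robust estimator

For $\eta>0$, divide $\mathbb R^d$ into the cells $\eta(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $\mathrm{med}_\eta(x_0,\dots,x_t)$ be the lexicographically smallest $L_1$-median of those $x_{i+1}$, $0\le i<t$, for which $x_i$ lies in the cell of $x_t$. It is $0$ if there is no such $i$. Let $\hat f_\eta$ be a coordinatewise median of the vectors
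$$\mathrm{med}_\eta(X_{n-t},\dots,X_n),\quad 1\le t\le\lceil n/2\rceil.$$

Let $B$ and $\eta_0\le1$ be the constants of Lemma 3.5, and put $\eta_j=2^{-j}\eta_0$. Take the largest $j\le n$ such that the cubes
$$\{y:|y-\hat f_{\eta_i}|\le3B\eta_i\},\quad 0\le i\le j,$$
have a common point, and let $X_n^*$ be the centre of their intersection. This predictor uses neither $M$ nor $p$.

### 1.3 Statistical prediction

Put $\beta=\max(d+2,\,2d/p)$.

**Theorem 1.1** *Assume (H1) and (H2). There exist $L_0$ and $M_0$, depending only on $d,g,\kappa,p$, such that if $L\ge L_0$, then for all $n\ge2$ and $M\ge M_0$:*
$$\mathcal R_n^{st}(M)\asymp\min\Big\{1,\Big(\frac{M^d}{n}\Big)^{1/(d+2)}\Big\},\tag{1.3}$$
$$\mathcal R_n(M)\asymp\min\Big\{1,\Big(\frac{M^d}{n}\Big)^{1/(d+2)}+\Big(\frac{M^{2d}}{n\,r_n^d}\Big)^{1/\beta}\Big\}.\tag{1.4}$$
*The predictor $X_n^*$ achieves both upper bounds, for all $L\ge1$ and $M\ge1$. If (H3) holds, or if $p\ge2d/(d+2)$, then (1.4) remains true when (1.2) is required for all $t\ge0$.*

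**Corollary 1.1** *Assume (H1) and (H2), and fix $L\ge L_0$ and $M\ge M_0$. If $p\ge2d/(d+2)$, then $\mathcal R_n(M)/\mathcal R_n^{st}(M)$ is bounded in $n$. If $p<2d/(d+2)$ and (H3) holds, this ratio tends to infinity.*

In Theorem 1.1 the least favourable model depends on $n$. The next result removes this dependence.

**Theorem 1.2** *Assume (H1)–(H3), $L\ge L_0$ and $p<2d/(d+2)$. Let $\phi_n=(nr_n^d)^{-p/(2d)}$.*

*(i) In every model, $e_n(X_n^*)=O(\phi_n)$. If the initial law is replaced by the invariant law, then $e_n(X_n^*)=O(n^{-1/(d+2)})$.*

*(ii) For every sequence of predictors $(\hat X_n)$ and every positive sequence $\delta_n\to0$, there is a model with $\sigma=1$ in which $e_n(\hat X_n)\ge\delta_n\phi_n$ for infinitely many $n$.*

**Remark 1.2** The lower bounds apply in particular to the predictor $m_n(X_n)$ of [2]. We do not claim that it attains them. They are proved for $L\ge L_0$ only, and so say nothing about contractions.

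## 2. Examples

Gaussian densities, and the density proportional to $e^{-|y|_2}$, satisfy (H1). With $a=2$ and $a=1$ respectively, they also satisfy $P(|\varepsilon|>t)\le Ce^{-ct^a}$ and $G(t)\ge ce^{-Ct^a}$ for $t\ge1$. Hence (H2) and (H3) hold for large $\kappa$.

The multivariate Student law with $q$ degrees of freedom satisfies (H1), and $P(|\varepsilon|>t)\asymp G(t)\asymp t^{-q}$ for $t\ge1$. Theorem 1.1 applies to it if $q>3$ and $q\ge d/2$.

| Noise | Order of $r_n$ | Order of $\mathcal R_n(M)$ |
|---|---|---|
| Gaussian | $\sqrt{\log n}$ | $n^{-1/(2d)}(\log n)^{-1/4}$ |
| Exponential tails | $\log n$ | $n^{-1/(2d)}(\log n)^{-1/2}$ |
| Student | $n^{1/q}$ | $n^{-1/(d+2)}+n^{-1/(2d)-1/(2q)}$ |

Table 2.1. Rates for $p=1$, $d\ge3$ and fixed $M$. The stationary rate is always $n^{-1/(d+2)}$.

Heavy tails help because they disturb the clock. In the last line, the stationary rate is recovered exactly when $q\le d(d+2)/(d-2)$, that is, $q\le15$ in dimension 3.

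Since $2d/(d+2)<2$, bounded second moments give the stationary rate in every dimension. The loss comes from combining non-stationarity with the weaker moment hypothesis that the $L_1$-method permits.

## 3. Proofs

The theorems follow from three lemmas, whose proofs come afterwards. Define $b$ by $1/b=1/d+2/5$. Let $p_1,\dots,p_d$ be the first $d$ odd primes, and put $A=1+p_1\cdots p_d$.

**Lemma 3.1** *Let $\eta\le\eta_0$, $R\ge1$, $W=R^d\eta^{-d-2}$ and $\mathcal E=\{|X_n|\le R,\ |\hat f_\eta-f(X_n)|>3B\eta\}$. In a stationary model, $P(\mathcal E)\le CW/n$. In any model, if $WR^d\le nr_n^d$, then*
$$P(\mathcal E)\le\frac Cn\Big(W+\sum_{s<n}E\min(1,|F(X_s)|/R)^b\Big).$$

In the next two lemmas, $L_0$ and the constants do not depend on $L$ or on $\|\cdot\|$.

**Lemma 3.2** *Let $R\ge1$ be an integer. For every predictor $\hat X$ there is a stationary chain with $\sigma=1$ and an $L_0$-Lipschitz $F$, $|F|\le R$, for which $e_n(\hat X)\ge c\min(1,R^d/n)^{1/(d+2)}$.*

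**Lemma 3.3** *There is an integer $\rho\in[r_n,Cr_n]$ with the following property. Let $K\in\{1,2,4,\dots\}$ and*
$$R=\rho K,\qquad\Lambda=100AR,\qquad D=[(\kappa+1)\Lambda,(\kappa+2)\Lambda]^d.$$
*For every predictor $\hat X$ there are an $L_0$-Lipschitz map $F$, with $|F|\le CR$ and $F=0$ off $D$, and a law $\nu$, which is the convolution of $g$ with a law on $D$, such that*
$$e_n(\hat X)\ge c\min(1,K^dR^d/n)^{1/(d+2)}$$
*for every chain with $\sigma=1$ and $X_0\sim\nu$ whose regression function equals $F$ on $D$.*

The cube $D$ has volume $\Lambda^d$ and lies at distance $(\kappa+1)\Lambda$ from $0$. Therefore
$$\inf_yP(y+\varepsilon\notin D)\ge G(\Lambda),\qquad\sup_{|y|\le\Lambda}P(y+\varepsilon\in D)\le P(|\varepsilon|>\kappa\Lambda).\tag{3.1}$$

**Proof of Theorem 1.1** Write $\xi=M^{2d}/(nr_n^d)$.

*Upper bounds.* Let $\Phi=(M^d/n)^{1/(d+2)}+\xi^{1/\beta}$, and omit the second term in the stationary case. We may suppose that $\Phi\le\eta_0$. Let $J$ be the last index with $\eta_J\ge\Phi$; then $J\le n$. Considering the first cube of Section 1.2 that misses $f(X_n)$, we get
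$$e_n(X_n^*)\le C\Phi+C\sum_{j\le J}\eta_j\,P\big(|\hat f_{\eta_j}-f(X_n)|>3B\eta_j\big).\tag{3.2}$$

Put $\gamma=\beta/(2d)=\max(1/2+1/d,\,1/p)$. Then $\gamma d<d+1$, $b\gamma>1$ and $1/\gamma\le p$. Let $R_j=M(\eta_j/\Phi)^\gamma$ and $W_j=R_j^d\eta_j^{-d-2}$. As $M^d/n\le\Phi^{d+2}$,
$$\sum_{j\le J}\eta_jW_j/n\le\Phi\sum_{j\le J}(\eta_j/\Phi)^{\gamma d-d-1}\le C\Phi.$$
For $x\in\mathbb R^d$, splitting the sum at $\eta_j=\Phi(|x|/M)^{1/\gamma}$ gives
$$\sum_{j\le J}\eta_j\min(1,|x|/R_j)^b\le C\Phi\,(|x|/M)^{1/\gamma}.\tag{3.3}$$
Taking $x=X_n$ yields $\sum_{j\le J}\eta_jP(|X_n|>R_j)\le C\Phi$. With (3.2) and Lemma 3.1, this settles the stationary case.

In the general case, $W_jR_j^d=M^{2d}\Phi^{-\beta}\eta_j^{\beta-d-2}\le nr_n^d$, so the second part of Lemma 3.1 applies. Since $F(X_s)=X_{s+1}-\sigma(X_s)\varepsilon_{s+1}$, we have $E|F(X_s)|^p\le CM^p$ for $s<n$. By (3.3), the additional terms contribute at most $C\Phi$.

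*Lower bounds.* Lemma 3.2 with $R=\lfloor M/2\rfloor$ gives the lower bound in (1.3). It remains to prove that $\mathcal R_n(M)\ge c\min(1,\xi^{1/\beta})$.

Let $\pi=1$ if $\beta=d+2$, and $\pi=\min(1,\xi^{1/\beta})$ otherwise. Put
$$R_*=M\pi^{-1/p},\qquad K_*=R_*/r_n,\qquad\xi_*=K_*^dR_*^d/n=\xi\pi^{-2d/p}.$$
In both cases,
$$\pi\min(1,\xi_*)^{1/(d+2)}=\min(1,\xi^{1/\beta}).\tag{3.4}$$
We shall choose a small constant $c_1$, and then a large constant $C_1$. If $K_*^d\le C_1\pi^{-2}$, then
$$M^d/n=\pi^{d/p}K_*^{-d}\xi_*\ge\pi^{d+2}\xi_*/C_1,$$
and (1.3) is enough.

Otherwise, let $K$ be the largest power of 2 with $R=\rho K\le c_1R_*$. For $C_1$ large it exists, $K\asymp K_*$, and $K^{-d/2}\le\pi$. Take $F$ and $\nu$ from Lemma 3.3, and start the chain from $\pi\nu+(1-\pi)\delta_0$. The error is at least a constant times (3.4).

We check (1.2). As $F$ vanishes off $D$, (3.1) and (1.1) give, for $t\le n$,
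$$P(X_t\in D)\le\pi+nP(|\varepsilon|>Kr_n)\le\pi+CK^{-d/2}\le C\pi.$$
Hence, for $0\le t\le n$, with $C$ independent of $c_1$ and $C_1$,
$$E|X_t|^p\le C+CR^p\pi\le C+Cc_1^pM^p.\tag{3.5}$$
This is at most $M^p$ for $c_1$ small and $M_0$ large. The later moments are bounded because $F$ is.

If $\beta=d+2$, then $\pi=1$ and (3.5) holds for all $t$. If $\beta>d+2$ and (H3) holds, (3.1) gives
$$P(X_{t+1}\in D)\le(1-G(\Lambda))P(X_t\in D)+\kappa\Lambda^{-2}G(\Lambda).$$
Thus $P(X_t\in D)\le\pi+\kappa\Lambda^{-2}$ for all $t$. Here $p<2$, so (3.5) again holds for all $t$. □

**Proof of Theorem 1.2** Part (i) follows from Theorem 1.1, Remark 1.1 and $r_n=n^{o(1)}$.

For (ii), let $n$ be large, and apply Lemma 3.3 to $\hat X_n$ with the least $K$ such that $K^dR^d\ge n$. Denote the resulting objects by $\Lambda_n,D_n,F_n,\nu_n$. Then $\Lambda_n^{-p}\asymp\phi_n$, and the error in the lemma is at least a constant $c_0$. Put $\pi_n=\delta_n\phi_n/c_0$ and $\theta_n=\kappa\Lambda_n^{-2}$.

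We have $\Lambda_n\to\infty$ and $\Lambda_n^p(\pi_n+2\theta_n)\to0$. So there is an infinite set $\mathcal N$ of dates, sparse enough that, with all indices in $\mathcal N$:

(a) $\sum_n\Lambda_n^p(\pi_n+2\theta_n)\le1$;

(b) if $j<n$, then $D_j$ and the range of $F_j$ lie in $[-\Lambda_n,\Lambda_n]^d$;

(c) $\sum_{j>n}(\pi_j+2\theta_j)\le\theta_nG(\Lambda_n)$ for every $n$.

The closed cubes $D_n$ are disjoint and tend to infinity, so $F=\sum_nF_n$ is $L_0$-Lipschitz. Take $\sigma=1$ and the initial law $\sum_n\pi_n\nu_n$, with the remaining mass placed at $0$. By Lemma 3.3, $e_n(\hat X_n)\ge c_0\pi_n=\delta_n\phi_n$ for all $n\in\mathcal N$.

To bound the moments, we prove by induction on $t$ that
$$P(X_t\in D_n)\le\pi_n+2\theta_n\quad\text{for all }n\in\mathcal N.\tag{3.6}$$
By (b), (3.1) and (H3), $\nu_j(D_n)\le\theta_n$ for $j<n$. With (c), this gives (3.6) for $t=0$. If $X_t$ lies in no $D_j$ with $j\ge n$, then $|F(X_t)|\le\Lambda_n$. Consequently
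$$P(X_{t+1}\in D_n)\le(1-G(\Lambda_n))P(X_t\in D_n)+\theta_nG(\Lambda_n)+\sum_{j>n}P(X_t\in D_j).$$
By the induction hypothesis and (c), the last sum is at most $\theta_nG(\Lambda_n)$, and (3.6) follows at date $t+1$. Finally, (a), (3.6) and $|F_n|\le C\Lambda_n$ give $\sup_tE|X_t|^p\le C$. □

The next three lemmas prepare the proof of Lemma 3.1. Put $\zeta=\varepsilon-\alpha_0$ and $\psi(\alpha)=E\|\zeta-\alpha\|-E\|\zeta\|\ge0$.

**Lemma 3.4** *For $|\alpha|\le1$, we have $c|\alpha|^2\le\psi(\alpha)\le C|\alpha|^2$.*

**Proof** Let $\tilde g$ be the density of $\zeta$. By (H1) and the Cauchy–Schwarz inequality,
$$\int|g(y+u)-g(y)|\,dy\le2\sqrt\kappa\,|u|.\tag{3.7}$$
Hence
$$\psi(\alpha)\le\psi(\alpha)+\psi(-\alpha)=\int(\|y+\alpha\|-\|y\|)\big(\tilde g(y)-\tilde g(y+\alpha)\big)dy\le C|\alpha|^2.$$

For the lower bound, write $\alpha=2he$ with $|e|=1$ and $0<h\le1/2$. Let $\Delta(y)=\|y+he\|-2\|y\|+\|y-he\|\ge0$. Then
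$$\psi(\alpha)\ge\psi(2he)-2\psi(he)=E\Delta(\zeta-he).$$
There is $T$, depending only on the norm, such that for $|y|\le1$ the convex function $s\mapsto\|y+se\|$ has slope at least $c$ on $[T,\infty)$ and at most $-c$ on $(-\infty,-T]$. By telescoping, $\int_{-T-1}^{T+1}\Delta(y+se)\,ds\ge2ch^2$. Integrating over $|y|\le1$ gives $\int_{|z|\le T+2}\Delta(z)\,dz\ge ch^2$. We conclude because $\tilde g$ is bounded below on compact sets. □

**Lemma 3.5** *There are constants $B$ and $\eta_0\le1$ such that, for $\eta\le\eta_0$, every cell $Q$ and every starting point $z$,*
$$\sum_{t\ge1}P_z\big(X_t\in Q,\ |\mathrm{med}_\eta(X_0,\dots,X_t)-f(X_t)|>3B\eta\big)\le C\eta^{-2}.$$

**Proof** The function $f$ is $L'$-Lipschitz, with $L'=L(1+|\alpha_0|)$. We take for $B$ an integer larger than $L'$. Fix $x_Q\in Q$, let $T_1<T_2<\cdots$ be the dates of the visits to $Q$, and put
$$Z_i=X_{T_i+1}-f(x_Q),\qquad\Sigma_k(\alpha)=\sum_{i\le k}\|Z_i-\alpha\|.$$
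Given the past at date $T_i$, the vector $Z_i$ has the law of $y_i+\sigma_i\zeta$, where $|y_i|\le L'\eta$ and $1/L\le\sigma_i\le L$.

Suppose that the event of the lemma occurs at date $T_{k+1}$, with $k\ge1$. Then $\Sigma_k$ has a minimizer of norm at least $2B\eta$. By convexity, $\Sigma_k(a')\le\Sigma_k(0)$ for some $a'$ with $|a'|=2B\eta$. Choose $a\in\eta\mathbb Z^d$ with $|a|=B\eta$ and $|2a-a'|\le\eta$. Both $0$ and $2a-a'$ lie in the convex hull of $\{-\eta,\eta\}^d$, so
$$\Sigma_k(a)\le\max\{\Sigma_k(a'),\Sigma_k(2a-a')\}\le\max_{u\in\{-\eta,\eta\}^d}\Sigma_k(u).$$

The number of possible pairs $(a,u)$ depends only on $B$ and $d$. Fix one. The increment $\|Z_i-a\|-\|Z_i-u\|$ is at most $C(B+1)\eta$ in absolute value. If $L(B+L')\eta\le1$, Lemma 3.4 shows that its conditional mean is
$$\sigma_i\Big[\psi\Big(\frac{a-y_i}{\sigma_i}\Big)-\psi\Big(\frac{u-y_i}{\sigma_i}\Big)\Big]\ge\frac{\eta^2}{\sigma_i}\big[c(B-L')^2-C(1+L')^2\big].$$
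Choose $B$ so that this is at least $\eta^2$, and put $\eta_0=1/(L(B+L'))$. When $T_i=\infty$, define the increment to be $\eta^2$.

The Azuma–Hoeffding inequality gives $P_z(T_{k+1}<\infty,\ \Sigma_k(a)\le\Sigma_k(u))\le e^{-ck\eta^2}$. Sum over the pairs and over $k\ge1$, and add 1 for the first visit. □

We write $\mathsf P$ for the transition operator. The next lemma passes from a sum over dates to one prescribed date. It is here that $r_n$ enters the upper bound.

**Lemma 3.6** *Let $v:\mathbb R^d\to[0,1]$ be measurable, with $\sum_{j<m}\mathsf P^jv\le W$ everywhere and $W\ge1$. If $WR^d\le C_0mr_m^d$, then, with $C$ also depending on $C_0$,*
$$Ev(X_m)\le\frac Cm\Big(W+\sum_{s<m}E\min(1,|F(X_s)|/R)^b\Big).$$

**Proof** Put $\bar v=Ev(X_m)$, $v_s=\mathsf P^{m-s}v$ and
$$\mathrm{var}_s(x)=\int\big(v_{s+1}(F(x)+\sigma(x)y)-v_s(x)\big)^2g(y)\,dy.$$
The sequence $v_s(X_s)$ is a martingale with values in $[0,1]$ and mean $\bar v$. Hence
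$$\sum_{s<m}E\,\mathrm{var}_s(X_s)\le\bar v.\tag{3.8}$$
Let $H\ge64/G(1)$ be a large constant. Call $s\in\{0,\dots,m-1\}$ *exceptional* if, for some $x$,
$$v_s(x)>\frac m4\,\mathrm{var}_s(x)\quad\text{and}\quad v_s(x)>H\Big(\frac Wm+\frac{|F(x)|^b}{R^b}\Big).$$
We claim that at most $m/2$ dates are exceptional.

Given such $s$ and $x$, define the *level* $\theta\in\{1,1/2,1/4,\dots\}$ by $\theta/2<v_s(x)\le\theta$. Then
$$\theta>HW/m,\qquad|F(x)|\le R(\theta/H)^{1/b},\qquad\mathrm{var}_s(x)\le4\theta/m.$$
Let $t=\max(1,\theta^{1/3}r_m/(4\kappa))$. We have $G(t)\ge64/(m\theta)$. If $t=1$, this follows from the choice of $H$. If $t>1$, then $P(|\varepsilon|>r_m)=1/m$, and it follows from (H2) with $\lambda=4\kappa\theta^{-1/3}$.

By Chebyshev's inequality, the set of $y\in[-t,t]^d$ with $v_{s+1}(F(x)+\sigma(x)y)\le\theta/4$ has volume at most
$$\frac{16}{\theta^2}\cdot\frac{4\theta}m\cdot\frac{t^d}{G(t)}\le t^d.$$
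Its complement in $[-t,t]^d$ has volume at least $t^d$. Therefore
$$\int_{|z|\le R(\theta/H)^{1/b}+Lt}v_{s+1}(z)\,dz\ge\frac\theta4\Big(\frac tL\Big)^d.$$
The domain of integration depends only on $\theta$, and $\sum_{s<m}v_{s+1}\le W$. So the number of exceptional dates of level $\theta$ is at most
$$\frac{CW}\theta\Big(1+H^{-d/b}\,\theta^{d/b-d/3}\,\frac{R^d}{r_m^d}\Big)\le\frac{CW}\theta+\frac{Cm}H\,\theta^{d/15}.$$
The sum over the levels $\theta\in(HW/m,1]$ is at most $Cm/H$, with $C$ independent of $H$. This proves the claim for $H$ large.

If $s$ is not exceptional, then for all $x$,
$$v_s(x)\le\frac m4\,\mathrm{var}_s(x)+\frac{HW}m+H\min(1,|F(x)|/R)^b.$$
Put $x=X_s$, take expectations and sum over these dates. By (3.8),
$$\frac m2\,\bar v\le\frac m4\,\bar v+HW+H\sum_{s<m}E\min(1,|F(X_s)|/R)^b.\qquad□$$

**Proof of Lemma 3.1** Let $m=\lfloor n/2\rfloor$, $l=n-m$ and
$$u_t(z)=P_z\big(|X_t|\le R,\ |\mathrm{med}_\eta(X_0,\dots,X_t)-f(X_t)|>3B\eta\big).$$
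By Lemma 3.5, $\sum_{t\ge1}u_t\le CW$. The event $\mathcal E$ depends only on $X_m,\dots,X_n$. Let $v(z)$ be its probability given $X_m=z$.

On $\mathcal E$, at least half of the $l$ vectors defining $\hat f_\eta$ are at distance more than $3B\eta$ from $f(X_n)$. Thus $v\le(2/l)\sum_{t=1}^l\mathsf P^{l-t}u_t$, and
$$\sum_{j<m}\mathsf P^jv\le\frac2l\sum_{j<n}\mathsf P^j\Big(\sum_{t\ge1}u_t\Big)\le CW.$$
In the stationary case, integrate this inequality against the invariant law. In the general case apply Lemma 3.6, noting that $r_n\le Cr_m$ by (1.1). □

Lemmas 3.2 and 3.3 rest on a common auxiliary chain. Its unknown part is a perturbation that preserves Lebesgue measure, so that it cannot concentrate the chain on cells already explored.

**The perturbations.** Let $Z:\mathbb R\to\mathbb R$ be the identity outside $[-1,1]$, and inside let it interpolate linearly the values $Z(\pm1)=\pm1$ and $Z(\pm1/3)=\mp1$. For $x=(x_1,x')\in[-1,1]^d$, put
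$$T(x)=(aZ(x_1/a),x'),\qquad a=1-|x'|.$$
Here $a=1$ if $d=1$, and $T(x)=x$ if $a=0$. The map $T$ is 7-Lipschitz, fixes the boundary of the cube and preserves Lebesgue measure on the cube. Let $\chi\in(0,1]$ be the mean of $|T(x)-x|/2$ over the cube, and put $k=576d/\chi$.

Let $R$ and $1/\eta$ be positive integers, and divide a cube $\Gamma$ of side $R$ into cells $Q$ of side $\eta$. Let $T_Q$ be the copy of $T$ on $Q$. For $\omega=(\omega_Q)$ with entries in $\{0,1\}$, let $S_\omega$ equal $T_Q$ on the cells with $\omega_Q=1$, and the identity on the rest of $\mathbb R^d$. It is 7-Lipschitz and moves points by at most $\eta$.

**The auxiliary chain.** Let $\tau:\mathbb R^d\to[0,1]^d$ replace each coordinate by its distance to $2\mathbb Z$. Suppose given $c_t\in\mathbb R^d$ and $\ell_t\in[1,R]$, $t\ge0$, and $N\ge1$ such that:

- $\ell_{n+1}=R$ and $\Gamma=c_{n+1}+[0,R]^d$;
- the cube $c_t+[0,\ell_t]^d$ meets $\Gamma$ for at most $n/N$ dates $t\in\{1,\dots,n\}$.

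Let $X_0=c_0+\ell_0U_0+\varepsilon_0$, where $U_0$ is uniform on $I=(0,1)^d$ and $\varepsilon_0$ is a further independent copy of $\varepsilon$. Call its law $\nu$. For $t\ge0$, put
$$U_{t+1}=\tau\big(k(X_t-c_t)/\ell_t\big),\quad Y_{t+1}=c_{t+1}+\ell_{t+1}U_{t+1},\quad X_{t+1}=S_\omega(Y_{t+1})+\varepsilon_{t+1}.\tag{3.9}$$
Note that $Y_{t+1}$ is a function of $X_t$ that does not involve $\omega$. Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$, with $\mathcal F_{-1}$ trivial.

For an integrable function $h$ and an open set $O$, let $V_O(h)=\sum_i|\partial_ih|(O)$ be its total variation in $O$, and write $V=V_{\mathbb R^d}$. We use three standard facts, each obtained one coordinate at a time.

(V1) If $O$ is a cube of side $s$ and $h_O$ is the mean of $h$ on $O$, then $\int_O|h-h_O|\le sV_O(h)$.

(V2) If $h$ is a probability density vanishing off $I$, then $V(h)\le2V_I(h)+2d$, and its first marginal is bounded by $1+V_I(h)$.

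(V3) $V(h*g)\le\min\{V(h),\,V(g)\int|h|\}$. Moreover $V(g)<\infty$, by (3.7).

**Lemma 3.7** *Let $2\eta V(g)\le1$ and $0\le s\le t$. For every $\omega$, the law of $U_{t+1}$ given $\mathcal F_{s-1}$ has a density $h$ such that*
$$\int_I|h-1|\le V_I(h)\le\big(8d+2^{s-t}RV(g)\,1_{\{s\ge1\}}\big)/k.$$
*For $s\ge1$ this holds whatever the law of $X_0$.*

**Proof** For $j\ge s$, let $a_j$ be $\ell_j$ times the variation $V$ of the conditional density of $X_j$. Then $a_s\le RV(g)$ if $s\ge1$, and $a_s\le2d$ if $s=0$.

The density of $k(X_j-c_j)/\ell_j$ has variation $a_j/k$. The density $h$ of $U_{j+1}$ is the sum of its translated and reflected restrictions to the unit lattice cubes. Hence $V_I(h)\le a_j/k$. By (V2), the density $\tilde h$ of $Y_{j+1}$ satisfies $\ell_{j+1}V(\tilde h)\le2a_j/k+2d$.

Let $\tilde h_\omega$ be the density of $S_\omega(Y_{j+1})$. On each cell, taking the image by $S_\omega$ fixes the constant functions and does not increase the $L^1$-norm. By (V1), $\int|\tilde h_\omega-\tilde h|\le2\eta V(\tilde h)$. By (V3),
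$$V(\tilde h_\omega*g)\le V(\tilde h)+2\eta V(\tilde h)V(g)\le2V(\tilde h).$$
Thus $a_{j+1}\le4a_j/k+4d\le a_j/2+4d$, and so $a_t-8d\le2^{s-t}(a_s-8d)$. This gives the bound on $V_I(h)$. The first inequality is (V1). □

**Lemma 3.8** *There is a choice of $\eta\asymp\min(1,NR^d/n)^{1/(d+2)}$, with $1/\eta$ an integer and $2\eta V(g)\le1$, such that for every predictor $\hat X$ some $\omega$ satisfies*
$$E_\omega\min\big(\eta,|\hat X-S_\omega(Y_{n+1})|\big)\ge\chi\eta/32.$$

**Proof** Let $\eta$ be the largest reciprocal of an integer not exceeding $c_2\min(1,NR^d/n)^{1/(d+2)}$, where $c_2$ is a small constant. Let $\omega^Q$ be $\omega$ with its entry at $Q$ changed. The likelihood ratio of $\omega^Q$ to $\omega$ at date $t$ is
$$\mathcal L_Q(t)=\prod_{1\le j\le t}\frac{g(X_j-S_{\omega^Q}(Y_j))}{g(X_j-S_\omega(Y_j))}.$$
Only the factors with $Y_j\in Q$ can differ from 1.

Let $Q^*$ be the cell of $Y_{n+1}$. Put $\Delta(y)=|T_Q(y)-y|$ for $y\in Q$, so that $\Delta\le\eta$ and $\Delta$ has mean $\chi\eta$ on each cell. For a given trajectory, the losses under $\omega$ and $\omega^{Q^*}$ add up to at least $\Delta(Y_{n+1})$. Pairing these two values, we see that the average over $\omega$ of the expected loss is at least the average of
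$$\tfrac12E_\omega\big[\Delta(Y_{n+1})\min(1,\mathcal L_{Q^*}(n))\big].\tag{3.10}$$
We bound (3.10) from below for each $\omega$.

Let $\Psi(x)=(1-x)_+^2$. For $x\ge0$ and $u\ge-1$,
$$\Psi(x+xu)\le\Psi(x)+x\Psi'(x)u+4u^2.$$
For $x\le2$ this is Taylor's formula. For $x>2$, the left side is at most 1 and vanishes unless $u<-1/2$. Note also that $|x\Psi'(x)|\le1/2$.

Write $\sqrt{\mathcal L_Q(t)}=(1+\vartheta_t)\sqrt{\mathcal L_Q(t-1)}$. By (H1),
$$-2E_\omega[\vartheta_t|\mathcal F_{t-1}]=E_\omega[\vartheta_t^2|\mathcal F_{t-1}]\le\kappa\eta^2\,1_{\{Y_t\in Q\}}.$$
Hence, for $t\le n$,
$$P_\omega(\mathcal L_Q(t)<1/4)\le4E_\omega\Psi\big(\sqrt{\mathcal L_Q(t)}\big)\le20\kappa\eta^2\sum_{j=1}^nP_\omega(Y_j\in Q).\tag{3.11}$$

Let $j_0$ be the least nonnegative integer with $2^{-j_0}RV(g)\le d$, so that $j_0\le CR$. Put $s=\max(0,n-j_0)$, and call $Q$ *known* if $\mathcal L_Q(s-1)<1/4$. The set of known cells is $\mathcal F_{s-1}$-measurable. For $c_2$ small we have the following three bounds.

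First, by (3.11), the expected proportion of known cells is at most $20\kappa\eta^{d+2}n/(NR^d)\le\chi/4$.

Second, by Lemma 3.7, the law of $Y_{n+1}$ given $\mathcal F_{s-1}$ is within $9d/k\le\chi/4$, in $L^1$, of the uniform law on $\Gamma$.

Third, let $\max(s,1)\le t\le n$. Since $Y_t$ is $\mathcal F_{t-1}$-measurable, Lemma 3.7 and the marginal bound in (V2) give
$$P_\omega(Y_t\in Q^*\mid\mathcal F_{t-1})\le C\eta\,(1/R+2^{t-n}).$$
So the probability that $Y_t\in Q^*$ for at least one such $t$ is at most $C\eta\le\chi/4$.

If $Q^*$ is not known and there is no such recent visit, then $\mathcal L_{Q^*}(n)\ge1/4$. Therefore (3.10) is at least $\frac18(\chi\eta-3\chi\eta/4)=\chi\eta/32$. □

When $\sigma=1$ we have $f=F+\alpha_0$, so below we apply Lemma 3.8 to $\hat X-\alpha_0$.

**Proof of Lemma 3.2** Take $c_t=0$, $\ell_t=R$ and $N=1$. Then (3.9) is the autoregression with $\sigma=1$ and
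$$F_\omega(x)=S_\omega\big(R\,\tau(kx/R)\big).$$
This map is $7k$-Lipschitz and takes its values in $\Gamma=[0,R]^d$.

Start the chain from its invariant law $\mu_\omega$, apply Lemma 3.7 with $s=1$, and let $t\to\infty$. Since $S_\omega$ preserves the uniform law on $\Gamma$, the $L^1$-distance between $\mu_\omega$ and $\nu$ is at most $8d/k\le\chi/64$. The loss in Lemma 3.8 is bounded by $\eta$. Replacing $\nu$ by $\mu_\omega$ thus leaves an error of at least $\chi\eta/64$. □

It remains to build the clock. We need a long cycle of separated boxes that passes through one large box and has a Lipschitz successor map.

**Lemma 3.9** *Let $K$ be a power of 2. There are $N\ge K^d/A$ and an $N$-periodic sequence $(z_t,w_t)$ in $\mathbb Z^d\times[1,K]$ such that $\max_tw_t=K$, $|z_t|\le AK$, $w_{t+1}\le2w_t$ and, for $i\not\equiv j\pmod N$,*
$$w_i+w_j\le3|z_i-z_j|,\qquad|z_{i+1}-z_{j+1}|\le3A|z_i-z_j|.$$

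**Proof** Let $K_i$ be the least of $p_i,p_i^2,\dots$ that is at least $K$. The odd prime $p_i$ divides $A-1$ exactly once. So $A$ has order $K_i/p_i$ modulo $K_i$, and no power of $A$ is congruent to $-1$. Put $N_0=\prod_i(K_i/p_i)\ge K^d/A$. The orders are pairwise coprime, so the points
$$a_j=\big(\mathrm{dist}(A^j,K_i\mathbb Z)\big)_{1\le i\le d},\quad0\le j<N_0,$$
are distinct. Their coordinates are integers in $[1,AK]$. They form a cycle of the $A$-Lipschitz map $x\mapsto(\mathrm{dist}(Ax_i,K_i\mathbb Z))_{i\le d}$, which fixes $0$, and $a_0=\mathbf 1=(1,\dots,1)$.

Let $(z_t)$ run periodically through
$$a_0,\ \dots,\ a_{N_0-1},\ -\mathbf 1,\ -2\cdot\mathbf 1,\ -4\cdot\mathbf 1,\ \dots,\ -K\mathbf 1.$$
Put $w_t=1$ at the points $a_j$, and $w_t=|z_t|$ at the others. Then $w_{t+1}\le2w_t$, $w_t\le|z_t|$ and $|z_{t+1}|\le A|z_t|$.

If $z_i$ and $z_j$ both have positive coordinates, then $|z_i-z_j|\ge1$ and $|z_{i+1}-z_{j+1}|\le A|z_i-z_j|+2$. Otherwise $|z_i|+|z_j|\le3|z_i-z_j|$. In each case both inequalities follow. □

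**Proof of Lemma 3.3** By (1.1), there is an integer $\rho\in[r_n,Cr_n]$ with $(n+1)P(|\varepsilon|>\rho)\le\chi/64$. Shift the sequence of Lemma 3.9 so that $w_{n+1}=K$. With $o$ the centre of $D$, put
$$c_t=o+20\rho z_t,\qquad\ell_t=\rho w_t,\qquad\Omega_t=c_t+[-3\ell_t,3\ell_t]^d.$$
The boxes $\Omega_t$ lie in $D$, at distance at least $R$ from its complement. Define $F_0=0$ off $D$, and
$$F_0(x)=c_{t+1}+\ell_{t+1}\,\tau\big(k(x-c_t)/\ell_t\big),\quad x\in\Omega_t.$$
On each box, $F_0$ is $2k$-Lipschitz. If $x\in\Omega_i$, $y\in\Omega_j$ and $i\not\equiv j\pmod N$, Lemma 3.9 gives
$$|x-y|\ge11\rho|z_i-z_j|,\qquad|F_0(x)-F_0(y)|\le(60A+6)\rho|z_i-z_j|.$$
In particular, the $N$ boxes are disjoint. Since also $|F_0|\le CR$, the map $F_0$ is Lipschitz on its domain, with a constant depending only on $d$ and $\kappa$.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [7]. Extend each coordinate of $F_0$ in this way, and truncate so that still $|F_0|\le CR$.

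The sequences $(c_t)$ and $(\ell_t)$ meet the requirements of the auxiliary chain, because $\Omega_t$ meets $\Gamma$ only if $t\equiv n+1\pmod N$. Take $\eta$ and $\omega$ from Lemma 3.8, and let $\nu$ be the initial law of the auxiliary chain. The map $F=S_\omega\circ F_0$ vanishes off $D$, is bounded by $CR$, and is $L_0$-Lipschitz for a suitable $L_0\ge7k$.

Consider any chain with $\sigma=1$ whose regression function equals $F$ on $D$. Drive it with the same $X_0$ and the same noise as (3.9). On the event that $|\varepsilon_t|\le\rho$ for $0\le t\le n$, the auxiliary chain satisfies
$$|X_t-c_t|\le\ell_t+\eta+\rho\le3\ell_t,\quad 0\le t\le n.$$
By induction, the two chains then coincide up to date $n$, and $F(X_n)=S_\omega(Y_{n+1})$. The complementary event has probability at most $\chi/64$, so Lemma 3.8 gives $e_n(\hat X)\ge\chi\eta/64$. As $N\ge K^d/A$, the lemma follows. □
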